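# Identification Criteria That Cut Edges Only at the Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized front-door criterion of Wu and Robeva consists of two separation statements, in graphs obtained by cutting edges at the treatment alone. Pearl's criterion also cuts edges at the mediators. We ask which causal effects can be identified by any criterion of the first kind, with any formula, and we give a complete answer. From a causal graph $G$ we construct a graph $G^\sharp$ such that $G$ satisfies some criterion of this kind exactly when the effect is identifiable in $G^\sharp$. In that case an explicit list of quadratically many separations is a criterion. The construction recovers the back-door and Wu–Robeva criteria, produces new ones, and shows that the napkin graph admits none.

## 1. Introduction

An identification criterion lets an investigator justify a formula for $P(\mathbf y\mid \mathrm{do}(\mathbf x))$ without committing to an entire causal graph. For the front-door functional

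$$\sum_{\mathbf z}P(\mathbf z\mid \mathbf x^*)\sum_{\mathbf x}P(\mathbf y\mid \mathbf x,\mathbf z)P(\mathbf x),\tag{$*$}$$

Wu and Robeva [22] showed that two conditions suffice. In the form given in [2, 20], these are

$$(\mathbf X\perp \mathbf Z)\ \text{ in } G_{\underline{\mathbf X}},\qquad (\mathbf X\perp \mathbf Y\mid \mathbf Z)\ \text{ in } G_{\overline{\mathbf X}}.$$

A bar deletes the edges with an arrowhead at a set, and an underline deletes the directed edges leaving it.

Unlike Pearl's front-door criterion [9], these conditions never cut an edge at a mediator. Call a separation statement in $G_{\overline{\mathbf S}\underline{\mathbf T}}$, for disjoint $\mathbf S,\mathbf T\subseteq\mathbf X$, a *treatment separation*. The back-door criterion for a single treatment is also a list of treatment separations. How far can criteria of this kind go?

Subsequent work has kept the formula fixed. Freni, Henckel and Weichwald [2] characterize when $(*)$ is valid, and van der Zander, Mohammadi and Liśkiewicz [20] give algorithms for finding $\mathbf Z$. We fix the kind of assumption instead and allow every formula.

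**Theorem 1.1 (Main Theorem).** *Let $G$ be an acyclic directed mixed graph on $\mathbf V$, and let $\mathbf X,\mathbf Y\subseteq\mathbf V$ be disjoint. From $G$ and $\mathbf X$ one can construct in polynomial time a graph $G^\sharp$ on $\mathbf V$, and a list $\Sigma(G)$ of $O(|\mathbf V|^2)$ treatment separations true in $G$, such that:*

1. *$G^\sharp$ has exactly the same treatment separations as $G$.*
2. *A formula for $P(\mathbf y\mid\mathrm{do}(\mathbf x))$ is valid in $G^\sharp$ if and only if it is valid in every graph satisfying $\Sigma(G)$.*

*Consequently, $G$ satisfies some identification criterion made of treatment separations if and only if the effect is identifiable in $G^\sharp$.*

The graphs in (2) need not be subgraphs of $G^\sharp$, and they need not share its causal order. The main work is to show that the formula holds in them nonetheless.

Section 2 fixes notation and states the results we use. Section 3 gives the construction, examples, and the key technical result, Theorem 3.6. Section 4 deduces Theorem 1.1 from it, and Section 5 proves Theorem 3.6.

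## 2. Preliminaries

### 2.1. Foundations and Problem Statement

Graphs are acyclic directed mixed graphs (ADMGs) unless stated otherwise. Each vertex is its own ancestor and descendant. A set is *ancestral* if it contains its ancestors. A *district* is a connected component of the bidirected part, and $H[K]$ is the subgraph induced on $K$.

A walk is *open given $C$* if its colliders lie in $C$ and its non-colliders lie outside $C$. For disjoint sets, the separation $A\perp B\mid C$ holds if no such walk joins $A$ to $B$. This is m-separation. We may always assume that an open walk visits its endpoints only once. A distribution is *Markov* to a graph if every separation is a conditional independence.

A *model of $G$* is a causal Bayesian network whose DAG, possibly with latent vertices, has latent projection $G$. All variables have finitely many states, and the observed distribution $P(\mathbf v)$ is positive. We write $P_{\mathbf x}(\mathbf y)$ for $P(\mathbf y\mid\mathrm{do}(\mathbf x))$.

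A *formula* is an expression built from the entries of $P$ by sums, products and quotients. It is *valid in $G$* if it equals $P_{\mathbf x}(\mathbf y)$ in every model of $G$. An effect is identifiable exactly when it has a valid formula, and the ID algorithm decides this in polynomial time [4, 18, 19].

**Definition 2.1.** A *criterion* for $P_{\mathbf x}(\mathbf y)$ is a list of treatment separations, together with a formula valid in every graph on $\mathbf V$ that satisfies the list.

A criterion applies equally to graphs with further vertices, since these can be projected out.

### 2.2. Technical Background and Tools

Two vertices are *collider-connected* in $H[K]$ if both lie in $D\cup Pa(D)$ for one district $D$ of $H[K]$. Thus a childless vertex is collider-connected only to its own district and that district's parents.

A *maximal ancestral graph* (MAG) is an ADMG with two properties. No bidirected edge joins a vertex to one of its ancestors, and every nonadjacent pair satisfies the *pairwise separation*
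$$a\perp b\mid An(\{a,b\})\setminus\{a,b\}.$$

We use the following published results.

**(T1)** [12] The separation $A\perp B\mid C$ holds in $H$ if and only if $C$ separates $A$ from $B$ in the undirected graph of collider-connected pairs of $H[An(A\cup B\cup C)]$.

**(T2)** [15, 3] Every ADMG $H$ has the same separations and ancestor relation as the following MAG, $\mathrm{mag}(H)$.

- It contains $a\to b$ when $a\ne b$ and $a\in D\cup Pa(D)$, where $D$ is the district of $b$ in $H[An(b)]$.
- It contains $a\leftrightarrow b$ when neither vertex is an ancestor of the other and both lie in one district of $H[An(\{a,b\})]$.

**(T3)** [17] An ADMG that satisfies the pairwise separations of a MAG $M$ satisfies all separations of $M$.

**(T4)** [15, Section 8] A centered nonsingular Gaussian distribution is Markov to a MAG if and only if it satisfies equations
$$a=\sum_{b\in Pa(a)}\beta_{ab}\,b+\varepsilon_a$$
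in which distinct errors are uncorrelated unless their vertices are joined by a bidirected edge.

**(T5)** [10] For every Lauritzen–Wermuth–Frydenberg chain graph, there is a nonsingular Gaussian distribution whose conditional independences are exactly the separations of the chain graph.

A vertex $r$ of $M$ is *fixable* if its district contains none of its proper descendants. Let $N$ be the set of its non-descendants and $u$ the uniform distribution on its states. *Fixing $r$* replaces $M$ by $M_{\overline r}$, and a positive distribution $p$ by
$$p\cdot\frac{u(r)}{p(r\mid N)}.$$
The distribution $p$ is *nested Markov* to $M$ if, after every sequence of fixings, the resulting distribution is Markov to the resulting graph. This is the definition of [13], with fixed variables given uniform distributions. The constraints that appear only after fixing are called Verma constraints.

The *canonical DAG* of an ADMG replaces each bidirected edge by a latent common parent.

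**(T6)** [1] Fix finite state spaces for the vertices of an ADMG $M$. A polynomial that vanishes on all observed margins of the canonical DAG of $M$ vanishes on every distribution nested Markov to $M$. Finite latent state spaces suffice [16].

## 3. Main Results

We begin with the node splitting of Richardson and Robins [14].

**Definition 3.1.** The *split graph* $G^s$ is obtained by adding a copy $X'$ of each $X\in\mathbf X$ and replacing every edge $X\to b$ by $X'\to b$. Let $M=\mathrm{mag}(G^s)$. The graph $G^\sharp$ is obtained from $M$ by merging each $X'$ with $X$.

By (T2), each $X$ is childless in $M$, and no edge has an arrowhead at any $X'$. Hence $(G^\sharp)^s=M$. An edge $a\to b$ occurs in $G^\sharp$ only if $a$ is a proper ancestor of $b$ in $G$, so $G^\sharp$ is acyclic.

Write $s^\circ$ for the vertex $s$ with any prime removed.

**Definition 3.2.** For each nonadjacent pair $s,t$ of $M$ with $s^\circ\ne t^\circ$, put
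$$\mathbf T=\{s,t\}\cap\mathbf X,\qquad \mathbf S=\mathbf X\setminus\mathbf T,\qquad B_{st}=An_M(\{s,t\})\setminus(\mathbf X\cup\mathbf X'\cup\{s,t\}).$$
The list $\Sigma(G)$ consists of the statements
$$s^\circ\perp t^\circ\mid B_{st}\cup(\mathbf S\setminus\{s^\circ,t^\circ\})\quad\text{after the cuts } \overline{\mathbf S},\underline{\mathbf T}.$$

For a single treatment, only the two cuts used by Wu and Robeva occur.

**Example 3.3 (Known criteria).** Partition $\{1,\dots,m\}$ into $I$ and $J$. Let $G$ have the edges $V_i\to V_j$ for $i<j$, the edges $X\to V_j$ for $j\in I$, and the edges $X\leftrightarrow V_j$ for $j\in J$. Then $G^\sharp=G$, and a graph $H$ satisfies $\Sigma(G)$ when
$$(X\perp V_j\mid V_{<j})\text{ in }H_{\underline X}\ \ (j\in I),\qquad (X\perp V_j\mid V_{<j})\text{ in }H_{\overline X}\ \ (j\in J).$$
These conditions therefore guarantee the formula of Tian and Pearl [19] for $G$:
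$$P_{x^*}(v_1,\dots,v_m)=\prod_{j\in I}P(v_j\mid v_{<j},x^*)\sum_xP(x)\prod_{j\in J}P(v_j\mid v_{<j},x).$$
Take $(V_1,V_2)=(Z,Y)$. The choice $I=\{2\}$ gives the back-door criterion, and $I=\{1\}$ gives the Wu–Robeva criterion.

**Example 3.4 (A new criterion).** Let $G$ be
$$W\to R\to X\to Z\to Y,\qquad X\leftrightarrow Y,\quad W\leftrightarrow Y,\quad W\leftrightarrow Z.$$
Again $G^\sharp=G$. The seven statements of $\Sigma(G)$ combine into four conditions on a graph $H$:

- in $H_{\underline X}$: $\;X\perp\{W,Z\}\mid R$;
- in $H_{\overline X}$: $\;X\perp W$, $\;R\perp\{X,Z,Y\}\mid W$, and $X\perp Y\mid Z$.

For any value $r$, put
$$q_r(x,z,y)=\sum_wP(w)P(x,z,y\mid w,r).$$
In $G$, this is the distribution under $\mathrm{do}(r)$, where the front-door criterion holds. So $P_{x^*}(y)$ equals $(*)$ evaluated at $q_r$.

By Theorem 1.1, the same formula holds in every $H$ satisfying the four conditions. This includes graphs with $R\to W$, in which $q_r$ need not be the distribution under $\mathrm{do}(r)$.

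No sequence as in Example 3.3 reaches $Y$ in $G$. Indeed, $Y$ can satisfy one of the two conditions there only if its set of predecessors is $\{Z\}$, and $Z$ satisfies neither when it comes first.

**Example 3.5 (No criterion).** The effect of $X$ on $Y$ is identifiable in the napkin graph
$$W\to R\to X\to Y,\qquad X\leftrightarrow W\leftrightarrow Y.$$
Here $G^\sharp$ contains both $X\to Y$ and $X\leftrightarrow Y$, so the effect is not identifiable in $G^\sharp$. Even knowing which treatment separations hold and which fail does not establish identifiability.

As Example 3.4 shows, a formula valid in $G^\sharp$ may rely on interventions about which $\Sigma(G)$ says nothing directly. The next theorem bridges this gap.

**Theorem 3.6.** *Let $M$ be a MAG on $\mathbf O$. Let $\mathcal D$ be a DAG on $\mathbf O\sqcup\mathbf U$ in which every separation of $M$ holds. Then the $\mathbf O$-margin of every positive distribution factorizing according to $\mathcal D$ is nested Markov to $M$.*

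The statement is false for general ADMGs. The graph $a\to b\to c\to d$, $a\to c$, $b\leftrightarrow d$ has no separations, yet it imposes a Verma constraint.

### 3.1. Discussion and Implications

The closest earlier result is the characterization by Jaber, Zhang and Bareinboim [5] of effects identified by the separations of $G$ alone. The back-door triangle and the front-door graph have no such separations, so that setting does not capture Example 3.3. Equivalence of graphs under interventions is studied in [6, 23] for the purpose of structure learning.

Theorem 3.6 is similar in spirit to the result of Wood and Spekkens [21] that graphs with the separations of the Bell scenario obey Bell's inequalities. As there, the hypothesis concerns the graph and not merely the distribution.

This distinction already matters for $(*)$. The direct numerical consequences of the two Wu–Robeva conditions are that $P_x(z)=P(z\mid x)$ and that $P_x(y\mid z)$ does not depend on $x$. The latter is Prentice's condition for a surrogate endpoint [11]. These equalities alone give only bounds.

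**Proposition 3.7.** *Let $P(x,z,y)$ be positive, with $X$ and $Y$ nonconstant, and let $h(y\mid z)$ be a conditional distribution. Some causal model has observed distribution $P$ and satisfies $P_x(z,y)=P(z\mid x)h(y\mid z)$ for all $x$ if and only if*
$$h(y\mid z)\ge\max_xP(y\mid x,z)P(x)\quad\text{for all }y,z.$$
*Hence the sharp lower bound on $P_{x^*}(y)$ is $(*)$ with $\sum_x$ replaced by $\max_x$.*

*Proof.* The condition is equivalent to $P(z\mid x)h(y\mid z)\ge P(x,z,y)$. It is necessary by the standard inequality $P_x(z,y)\ge P(x,z,y)$ [8].

Conversely, let $U$ be latent with distribution $P(x)$, and set $X=U$. Given $X=x$ and $U=u$, draw $(Z,Y)$ from $P(z,y\mid x)$ if $u=x$, and otherwise from
$$\frac{P(z\mid x)h(y\mid z)-P(x,z,y)}{1-P(x)}.$$
This model has the required distributions. For each $z$, the lower bounds on $h(\cdot\mid z)$ sum to at most one, so the bound for a given $y$ is attained at all $z$ simultaneously. ∎

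## 4. Proof of Theorem 1.1

**Step 0: Plain walks.** Call a walk in a split graph *plain* if its interior lies in $\mathbf V\setminus\mathbf X$. An interior vertex in $\mathbf X$ is always a collider, and one in $\mathbf X'$ never is.

Therefore, for distinct $s,t$ outside $B\subseteq\mathbf V\setminus\mathbf X$, a plain walk from $s$ to $t$ open given $B$ exists exactly when $s$ and $t$ are not separated by $B\cup(\mathbf X'\setminus\{s,t\})$. By (T2), such a walk exists in $G^s$ if and only if one exists in $M$.

For any graph $H$ on $\mathbf V$, the statement of $\Sigma(G)$ indexed by $s,t$ says that $H^s$ has no plain walk from $s$ to $t$ open given $B_{st}$. In $G^s$, such a walk would violate a pairwise separation of $M$. Thus $G$ satisfies $\Sigma(G)$. The size and running time claims follow from (T2).

**Step 1: $G$ and $G^\sharp$ have the same treatment separations.** Take a walk in $G_{\overline{\mathbf S}\underline{\mathbf T}}$ that is open given $C$ and visits its endpoints once. Cut it at each visit to $\mathbf X$. Each piece is a plain walk in $G^s$, open given $C\setminus\mathbf X$. Treat the pieces as follows.

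- A piece with distinct ends can be replaced by one in $M$, by Step 0.
- A piece from $X'$ to itself has a first collider, which is a descendant of $X'$ in $C\setminus\mathbf X$. Since $M$ has the same ancestor relation, we can follow a directed path in $M$ to its first vertex in $C\setminus\mathbf X$ and return along it.
- A piece from $X\in\mathbf X$ to itself can be deleted. The two neighboring edges both have arrowheads at $X$ if $X\in C$, and both have tails there otherwise.

The replacements have the same arrowheads and tails at the treatments as the original pieces. They therefore survive the cuts and form an open walk in $G^\sharp_{\overline{\mathbf S}\underline{\mathbf T}}$. The argument is symmetric in $G$ and $G^\sharp$, which proves (1).

**Step 2: If $H$ satisfies $\Sigma(G)$, then $H^s$ has every separation of $M$.** We first show that every descendant of $X'$ in $H^s$ is a descendant of $X'$ in $M$.

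Otherwise, follow a directed path from $X'$ in $H^s$ to its first vertex $b$ that is not a descendant in $M$. We have $b\ne X$ because $H$ is acyclic, and $b$ is not adjacent to $X'$ in $M$. The path is plain and its interior avoids $An_M(\{X',b\})$. It thus violates the statement for $X',b$.

Now let $s,t$ be nonadjacent in $M$, and put $K=An_M(\{s,t\})$. Suppose a walk in $H^s$ joins them, visits each once, and is open given $K\setminus\{s,t\}$.

An interior vertex in $\mathbf X$ would be a collider outside $K$, which is impossible. From an interior vertex $X'$, the walk leads by directed edges to a collider or an endpoint, hence to $K$. Then $X'\in K$ by the claim above, and the walk is blocked. So the walk is plain.

If $s^\circ\ne t^\circ$, this contradicts $\Sigma(G)$. If $s=X'$ and $t=X$, the initial directed segment reaches $An_M(X)$. This makes $X'$ an ancestor of $X$ in $M$, contradicting the acyclicity of $G$.

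Hence $H^s$ has the pairwise separations of $M$, and (T3) gives the rest.

**Step 3: Transferring a formula.** Given a model of $H$, split the treatments in its DAG and give the copies independent positive distributions. The new DAG projects to $H^s$. Its observed distribution $p(\mathbf v,\mathbf x')$ satisfies
$$P(\mathbf v)=p(\mathbf v\mid\mathbf X'=\mathbf v_{\mathbf X}),\qquad P_{\mathbf x}(\mathbf y)=p(\mathbf y\mid\mathbf X'=\mathbf x).$$
Let $f$ be valid in $G^\sharp$, and fix the state spaces and $\mathbf x,\mathbf y$. Substitute these expressions into $P_{\mathbf x}(\mathbf y)=f(P)$ and clear denominators. For positive $p$, the result is an equivalent polynomial equation $F(p)=0$.

Every positive model of the canonical DAG of $M$ arises by splitting a model of $G^\sharp$. Thus $F$ vanishes on its margin, and by continuity on all margins of that DAG. By (T6), $F$ vanishes on every distribution nested Markov to $M$.

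Suppose $H$ satisfies $\Sigma(G)$. If a model of $H$ has positive conditional probability tables, then Step 2 and Theorem 3.6 show that $p$ is nested Markov to $M$. Hence $P_{\mathbf x}(\mathbf y)=f(P)$. By continuity, this extends to every model of $H$.

**Step 4: Conclusion.** Step 3 proves one direction of (2). The other holds because $G^\sharp$ satisfies $\Sigma(G)$, by (1).

If the effect is identifiable in $G^\sharp$, then $\Sigma(G)$ and the formula from the ID algorithm form a criterion. Conversely, any criterion satisfied by $G$ is satisfied by $G^\sharp$, so its formula identifies the effect there. ∎

## 5. Proof of Theorem 3.6

Fixing a vertex of $M$ need not correspond to an intervention in $\mathcal D$. We therefore work in a larger class of hidden-variable models, in which fixing can be carried out by resampling.

**Step 0: Networks.** A *network* is a finite set $\Omega\supseteq\mathbf O$ of finite-valued variables, partitioned into an ordered list of *blocks*. Each block $\tau$ has finitely many positive factors. Each factor is a function of a specified *scope*, contained in $\tau$ and the earlier blocks.

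The *parents* of $\tau$ are the variables outside $\tau$ that occur in its scopes. Two variables are *$\tau$-neighbors* if they share a scope of $\tau$. We require that:

- the product of the factors of $\tau$ sums to one over the states of $\tau$;
- $\tau$ is connected under the $\tau$-neighbor relation;
- each parent has a $\tau$-neighbor in $\tau$, and some scope of $\tau$ contains all its parents.

The law of the network is the product of all factors. This is a chain graph factorization [7], with the blocks as chain components.

A path is *descending* if each step goes to a $\tau$-neighbor lying in $\tau$, for some block $\tau$. Let $\mathrm{cl}(K)$ be the set of variables with a descending path to $K$. It is a union of blocks and contains their parents, so its margin is the product of their factors.

Let $\Gamma(K)$ be the undirected graph on $\mathrm{cl}(K)$ in which the scopes of these factors are made complete. This is the moral graph used in chain graph separation. It grows with $K$ and contains every descending path to $K$.

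Distinct $s,t\in K$ are *linked over $K$* if a path in $\Gamma(K)$ joins them with its interior outside $K$. Vertices that are not linked are independent given the rest of $K$. The network *obeys $M$* if, for every ancestral set $K$ of $M$, vertices linked over $K$ are collider-connected in $M[K]$.

By (T1) and the equivalence of the undirected pairwise and global Markov properties for positive densities [7], we have:

> **(†)** A positive density on $\mathbf O$ is Markov to $M$ if and only if, for each ancestral $K$, any two vertices not collider-connected in $M[K]$ are independent given the rest of $K$.

In particular, the $\mathbf O$-margin of a network obeying $M$ is Markov to $M$.

In Steps 1–6, let $\mathcal N$ be a network with law $p$ that obeys $M$, and let $r$ be fixable. Write $N$ for the non-descendants of $r$ in $M$, $L$ for its proper descendants, and $N^+=N\cup\{r\}$. Both $N$ and $N^+$ are ancestral.

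**Step 1: A consequence of fixability.**

**Lemma 5.1.** *Let $K\ni r$ be ancestral, and let $w\in K\cap N$ be childless in $M[K]$. If $w$ is linked to $r$ over $K\cap N^+$, then $w$ is not linked over $K$ to any vertex of $L$.*

*Proof.* Both $w$ and $r$ are childless in $M[K\cap N^+]$. They are collider-connected there, so they share a district. Every vertex linked to $w$ over $K$ therefore lies in the district of $r$ in $M$ or among its parents. Since $r$ is fixable, these all lie in $N^+$. ∎

**Step 2: A network for the fixed distribution.** Put $\Lambda=\mathrm{cl}(N^+)$. For a component $\theta$ of $\Gamma(N^+)-N^+$, let $\partial\theta\subseteq N^+$ be its set of neighbors. Call $\theta$ a *cell* if $r\in\partial\theta$, and let $\Theta$ be the union of the cells.

**Lemma 5.2.** *Every cell $\theta$ lies in $\mathrm{cl}(\partial\theta)$. So does every block of $\Lambda$ that has a scope meeting $\theta$.*

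*Proof.* A descending path from $\theta$ to $N^+$ first meets $N^+$ in $\partial\theta$. A block of $\Lambda$ with a scope meeting $\theta$ either meets $\theta$ or has a parent in $\theta$. In both cases it meets $\theta\cup\partial\theta$. ∎

Define a network $\mathcal N'$ with the following blocks, in this order:

- **(A)** the blocks of $\Lambda$, with each $z\in\Theta\cup\{r\}$ replaced by a new hidden copy $\tilde z$;
- **(B)** the block $\{r\}$, with the factor $u(r)$;
- **(C)** each cell $\theta$, with the factors of $\Lambda$ whose scopes meet $\theta$, and a normalizing factor with scope $\partial\theta$;
- **(D)** the blocks outside $\Lambda$, with their original factors.

These satisfy the requirements of Step 0, and the parents of a cell $\theta$ are $\partial\theta$.

Under $p$, the components of $\Gamma(N^+)-N^+$ are independent given $N^+$. The conditional laws of the cells are those in (C), and the conditional laws of the other components do not involve $r$. So the law of $\Omega$ in $\mathcal N'$ is
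$$p(N)\,u(r)\,p(\Omega\setminus N^+\mid N^+).$$
Its $\mathbf O$-margin is the result of fixing $r$.

We write $\mathrm{cl}'$ and $\Gamma'$ for the constructions of Step 0 in $\mathcal N'$, and $\rho$ for the map that erases tildes. Copies occur only in (A). Hence every path leaving $\tilde\Theta\cup\{\tilde r\}$ does so through $N$.

In Steps 3–5 we show that $\mathcal N'$ obeys $M$. Fix an ancestral set $K$.

If $K\cap L=\varnothing$, then $\Gamma'(K)$ is a copy of $\Gamma(K\cap N)$, possibly with the isolated vertex $r$. The required property follows from that of $\mathcal N$.

Assume therefore that $K\cap L\ne\varnothing$, so $r\in K$. Put $K_0=K\cap N^+$. Let $B$ consist of the district of $r$ in $M[K_0]$ and its parents. Any two vertices of $B$ are collider-connected in $M[K]$. Moreover, $B$ contains every vertex linked to $r$ over $K_0$ in $\mathcal N$.

**Step 3: Active cells.** Call a cell *active* if it lies in $\mathrm{cl}'(K)$. We claim that $\partial\theta\subseteq B$ for every active cell $\theta$.

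Suppose first that $\partial\theta\not\subseteq K$. Put $K'=K\cup An_M(\partial\theta)$, and let $w$ be the last vertex of $K'\setminus K$ in a topological order of $M$. Then $w$ is childless in $M[K']$, so $w\in\partial\theta\cap N$. By Lemma 5.2, a path through $\theta$ links $w$ to $r$ over $K'\cap N^+$ in $\mathcal N$.

Since $\theta$ is active, it has a descending path to $K$ in $\mathcal N'$. This path stays in $\theta$ and then in blocks of type (D), so it ends in $L$. Joining $w$ to it through $\theta$ gives a walk in $\Gamma(K')$ that avoids $N^+$ after $w$. Thus $w$ is linked over $K'$ to a vertex of $L$, contradicting Lemma 5.1.

Hence $\partial\theta\subseteq K_0$. By Lemma 5.2, each vertex of $\partial\theta\setminus\{r\}$ is linked to $r$ over $K_0$, which proves the claim.

It follows that a descending path to $K$ in $\mathcal N'$ can enter a cell only from $K$. Together with Lemma 5.2, this shows that $\rho$ maps $\mathrm{cl}'(K)$ into $\mathrm{cl}(K)$. It also maps each edge of $\Gamma'(K)$ to an edge of $\Gamma(K)$, except possibly those from the normalizing factors of active cells.

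**Step 4: Paths from $\tilde r$.** Suppose a path in $\Gamma'(K)$ joins $\tilde r$ to $s\in K$ with its interior outside $K$. We claim that $s\in B$.

Let $\tilde\Gamma$ be the copy of $\Gamma(K_0)$ on the variables of (A). If the path lies in $\tilde\Gamma$ and $s\in N$, then $s$ is linked to $r$ over $K_0$ in $\mathcal N$, and we are done.

Otherwise we construct a path $\sigma$ from $\tilde r$ to some $y\in K\cap L$, with interior outside $K$. It will consist of a path in $\tilde\Gamma$ followed by a descending path, and will use only blocks of types (A) and (D).

- If the given path lies in $\tilde\Gamma$, then $s\in L$, and we take that path.
- If not, let $z$ be the start of its first edge outside $\tilde\Gamma$. Then $z$ is a parent of a block of $\mathrm{cl}'(K)$ that lies outside $\tilde\Gamma$. Descend from $z$ through that block to the first vertex $y$ in $K$. The descent never returns to $\tilde\Gamma$, whose vertex set contains the parents of its blocks. It cannot enter $\{r\}$, which has no parents, and by Step 3 it enters no cell. In particular, $y\in L$.

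The path $\sigma$ leaves $\tilde\Theta\cup\{\tilde r\}$, so it meets $N$, necessarily outside $K$. Among its vertices in $N$, let $w$ be the earliest in a topological order of $M$. Put $K'=K\cup An_M(w)$. Then $w$ is childless in $M[K']$, and it is the only vertex of $\sigma$ in $K'\cap N$.

The part of $\rho(\sigma)$ from $r$ to $w$ consists of edges of $\Gamma(K_0)$, possibly followed by a descending path to $w$. It therefore links $r$ to $w$ over $K'\cap N^+$. The part from $w$ to $y$ lies in $\Gamma(K)$, and its first vertex in $K'$ after $w$ belongs to $L$. This contradicts Lemma 5.1 and proves the claim.

**Step 5: $\mathcal N'$ obeys $M$.** Let a path $\pi$ link $s$ and $t$ over $K$ in $\mathcal N'$.

- If $\pi$ contains $\tilde r$, then $s,t\in B$ by Step 4.
- If $\pi$ avoids $\tilde r$ but meets the copy $\tilde\theta$ of an active cell, it enters and leaves $\tilde\theta$ through $\partial\theta\subseteq K$. So $s,t\in\partial\theta\subseteq B$.
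- If $\pi$ uses an edge from the normalizing factor of an active cell, both ends of that edge lie in $B\subseteq K$. They must be $s$ and $t$.
- Otherwise $\rho(\pi)$ is a walk in $\Gamma(K)$. Its interior avoids $K$, because a cell that meets $K$ is active. So $s$ and $t$ are linked over $K$ in $\mathcal N$.

In every case, $s$ and $t$ are collider-connected in $M[K]$.

**Step 6: $\mathcal N'$ obeys $M_{\overline r}$.** This is the step that needs $M$ to be a MAG.

First, $M_{\overline r}$ is a MAG. Deleting edges preserves the condition on bidirected edges. By (T1), it also preserves the pairwise separation of each nonadjacent pair not containing $r$. For a pair $r,b$, the vertex $b$ is childless and forms its own district in $M_{\overline r}[An(\{r,b\})]$. It is therefore collider-connected to $r$ only if $r\to b$.

By (T5), choose a centered Gaussian distribution whose independences are exactly the separations of the chain graph of $\mathcal N'$. Let $\nu$ be its margin on $\mathbf O$. By Step 5 and (†), $\nu$ is Markov to $M$, so it satisfies linear equations as in (T4). Also, $r$ is independent of $N$ under $\nu$, because $r$ is isolated in $\Gamma'(N^+)$.

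No bidirected edge joins $r$ to an ancestor, so $\varepsilon_r$ is uncorrelated with the parents of $r$. The $\beta_{rb}$ are thus regression coefficients, and they vanish since $Pa(r)\subseteq N$. Hence $\varepsilon_r=r$.

For $a\in N$, the error $\varepsilon_a$ is a function of $N$, so it is uncorrelated with $\varepsilon_r$. All bidirected neighbors of $r$ lie in $N$. Therefore $\nu$ satisfies the equations of (T4) for $M_{\overline r}$, and it is Markov to $M_{\overline r}$.

Vertices linked over a set in $\mathcal N'$ are dependent under $\nu$ given the rest of that set. So (†) shows that $\mathcal N'$ obeys $M_{\overline r}$.

**Step 7: Conclusion.** A positive distribution factorizing according to $\mathcal D$ is the law of a network with singleton blocks. In it, being linked over $K$ means being d-connected given the rest of $K$. By hypothesis and (T1), this network obeys $M$.

By Steps 2–6 and induction, every sequence of fixings produces a MAG and the margin of a network obeying it. By Step 0, that margin is Markov to that MAG. ∎

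## 6. Concluding Remarks and Further Questions

Criteria that cut edges only at the treatment identify exactly the effects that are identifiable in $G^\sharp$. Allowing a criterion to assume that certain treatment separations fail does not enlarge this class, because $G$ and $G^\sharp$ agree on the failures too.

The list $\Sigma(G)$ is sufficient for every formula valid in $G^\sharp$, but a particular formula may need less. We do not know how hard it is to find a shortest criterion satisfied by a given graph. We have also treated only finite state spaces and unconditional effects computed from observational data. Continuous variables and surrogate experiments are natural next cases.
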